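# Convex spatiotemporal models: a four-term representation and the rigidity of tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture models for spatiotemporal exceedances often obtain asymptotic dependence from factors shared by all sites or all times. We show that this structure is forced by convexity of the finite-dimensional laws, a property common to Gaussian, Student-$t$ and exponential factor models. Every stationary convex field whose covariance levels off at long range is a random scale times a sum of independent global, temporal, spatial and spatiotemporal terms. No such field is asymptotically dependent at a short lag and asymptotically independent at long lags in the same direction. We also extend Sibuya's theorem on Gaussian tails to isotropic log-concave fields with decaying covariance. These are asymptotically independent in three or more dimensions under a nondegeneracy condition, and in the plane under conditions that the exponential covariance satisfies. The corresponding statement in dimension one is false.

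## 1 Introduction

Flood protection for a river basin depends on how many gauges can be overtopped together, and for how long. The basic distinction is between *asymptotic dependence* (AD), where an extreme at one point is accompanied by an extreme at another with non-vanishing probability, and *asymptotic independence* (AI). Gaussian pairs with correlation below one are AI (Sibuya, 1960). A standard way to obtain AD is to give an AI process a random location or scale (Krupskii et al., 2018; Huser and Wadsworth, 2019; Dell'Oro and Gaetan, 2025).

Li et al. (2026) use four components, one for each combination of spatial and temporal dependence class. Their theorem concerns the model
$$X(s,t)=\lambda_1E_1+\lambda_2E_2(t)+\lambda_3E_3(s)+\lambda_4E_4(s,t),\tag{1}$$
with independent standard exponential variables and distinct weights. It says that the largest weight selects the regime.

In (1), AD comes from a variable shared by infinitely many points, so it never fades with distance. Huser et al. (2025) identify this as a central weakness of random scale models, and call for models that are AD at short range and AI at long range. Such models have been built from maxima (Wadsworth and Tawn, 2012) and from heavy-tailed convolutions (Krupskii and Huser, 2022). We ask whether the weakness belongs to particular formulas such as (1), or to a whole nonparametric class of models.

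Existing tail theory either starts from a given representation or works in a fixed dimension. Engelke et al. (2019) and Dell'Oro et al. (2026) treat random scale and location–scale constructions. Rootzén (1986) and Klüppelberg and Lindner (2005) treat moving averages with regular light-tailed innovations. Balkema and Nolde (2010) and Lee and Wadsworth (2026) read the dependence class from the shape of a limit set, and Siburg (2026) uses log-concavity to bound bivariate tail order functions. We assume no representation and no limit shape.

**Our contributions:** We study all stationary fields with convex finite-dimensional laws whose covariance levels off at long range.

- Theorem 1 is a converse to the construction (1). Up to one random scale, every such field is a sum of four independent terms with the same arguments as in (1).
- Theorem 2 shows that none of these fields changes from AD to AI at long range, whatever its margins.
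- Theorem 3 gives conditions under which a log-concave field with no shared factor is AI. In two or more dimensions, conditions on the covariance alone suffice.

For example, a convex isotropic field in the plane with an exponential variogram is either AI at every distance, or has tail dependence that does not vanish at infinity. The largest-weight rule of Li et al. also extends, ties included, to every log-concave field in the class with an exponential tail.

Section 2 gives definitions and the facts we quote. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. The proofs are in the Appendices.

## 2 Background

### 2.1 $\chi$-coefficient

Let $X(s,t)$, $s\in\mathbb R^d$, $t\in\mathbb Z$, be strictly stationary with a continuous margin. Let $q(p)$ be the level that it exceeds with probability $p$. For a lag $h=(h_S,h_T)$, put
$$\chi_p(h)=P\{X(h)>q(p)\mid X(0)>q(p)\},$$
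and let $\underline\chi(h)$ and $\overline\chi(h)$ be the lower and upper limits as $p\to0$. The field is AD at $h$ if $\underline\chi(h)>0$, and AI at $h$ if $\overline\chi(h)=0$. Strictly increasing marginal transformations preserve these quantities, so our tail results also apply when $X$ is used only as a copula.

A field is *isotropic* if its law is invariant under spatial rotations. A *spatial field* is one that does not depend on $t$.

There are three long-range limits:

- (S) $|h_S|\to\infty$ with $h_T$ fixed;
- (T) $|h_T|\to\infty$ with $h_S$ fixed;
- (ST) $|h_S|\to\infty$ and $|h_T|\to\infty$.

We say that $X$ *has sills* if its variance is finite and its covariance $C(h)$ converges in each of these limits. The limiting values need not be zero. Product-sum covariances (De Cesare et al., 2001) built from decaying factors have sills, as does (1).

A field is *mixing* in one of these limits if any two finite blocks of its values become independent in the limit as one block is shifted by $h$.

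### 2.2 Log-concave and convex processes

Consider a random vector whose support has an affine hull of dimension $n$. It is *log-concave* if its density on that hull is $e^{-\psi}$ with $\psi$ convex. We call it *convex* if the density is $\psi^{-(n+1)}$ with $\psi$ convex and valued in $(0,\infty]$. Constants belong to both classes. These are the $0$-concave and $(-1)$-concave laws of Borell (1974, 1975), and the first class is contained in the second. A field has either property if all its finite-dimensional laws do.

We use the following facts, in which $K_0\ge1$ is a universal constant.

**(F1)** Both classes are closed under affine maps and weak limits. Log-concavity is also preserved by independent products and by conditioning on convex sets. If $(U,U')$ is log-concave, so are the functions $y\mapsto P(U>y)$ and $y\mapsto P(U>y,U'>y)$ (Borell, 1974, 1975).

**(F2)** If $(Z,W)$ is log-concave and $W>0$ is scalar, then $Z/W$ is convex (Ball, 1988).

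**(F3)** A nondegenerate log-concave variable $U$ satisfies, for $x>0$,
$$P\{|U|>x(EU^2)^{1/2}\}\le e^{1-x},\qquad P(|U|\le xE|U|)\le K_0x$$
(Lovász and Vempala, 2007; Latała, 1999). Hence a tight family of log-concave variables has bounded moments of every order. The density and distribution function satisfy $f\ge\min(F,1-F)\sup f$, because $f\circ F^{-1}$ is concave (Bobkov, 1996).

For the next three facts, let $Z\in\mathbb R^n$ be log-concave with covariance matrix $\Sigma$.

**(F4)** If $\phi$ is $1$-Lipschitz, then $\operatorname{Var}\phi(Z)\le K_0\log(n+1)\|\Sigma\|_{\rm op}$ (Klartag, 2023).

**(F5)** If $Z$ has density $f$, then $\operatorname{Var}\log f(Z)\le n$ (see Fradelizi et al., 2016; the order $n$ is due to Bobkov and Madiman, 2011).

**(F6)** If $Z$ has density $f$, then $\sup f\le K_0^n(\det\Sigma)^{-1/2}$ (Klartag and Lehec, 2025).

A log-concave variable $U$ has a nondecreasing hazard rate. Its mean excess
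$$\mu_p=E\{U-q(p)\mid U>q(p)\}$$
therefore decreases, as $p\to0$, to a limit $\lambda(U)\ge0$, which we call the *tail scale*. The hazard rate increases to $1/\lambda(U)$, which equals $\sup\{\theta:Ee^{\theta U}<\infty\}$. We set $\lambda(U)=0$ for constants. Below $q(p)$ the hazard rate is at most $1/\mu_p$, so
$$P\{U>q(p)-x\mu_p\}\le e^xp,\qquad x\ge0.\tag{2}$$

## 3 Spatiotemporal convex models

### 3.1 Mixture representation

**Theorem 1.** *A stationary field $X$ with sills is convex if and only if it has the finite-dimensional laws of*
$$X(s,t)=\frac{R_1+R_2(t)+R_3(s)+R_4(s,t)}{W},\tag{3}$$
*where:*

- *(a) $W>0$ and the pair $(R_1,W)$ is log-concave;*
- *(b) $R_2$, $R_3$ and $R_4$ are centered, stationary and log-concave;*
- *(c) $(R_1,W)$, $R_2$, $R_3$ and $R_4$ are mutually independent;*
- *(d) each of $R_2,R_3,R_4$ is mixing, with covariance tending to zero, in every long-range limit in which one of its arguments diverges.*

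*If $X$ is log-concave, one can take $W=1$. If $X$ is isotropic, one can take $R_3$ and $R_4$ isotropic.*

The proof is in Appendix A. A decomposition into four uncorrelated terms is elementary. The content of the theorem is that one scale variable accounts for all the dependence between them. It can be viewed as an analogue, for convex laws, of the scale mixture theorem of Schoenberg (1938) and the Gaussian mixing criterion of Maruyama (1949).

For a lag $h\ne0$, define the *core* $Y$ as the sum of those terms $R_j$ whose arguments change along $h$. Thus $Y=R_3+R_4$ for a spatial lag, $Y=R_2+R_4$ for a temporal lag, and $Y=R_2+R_3+R_4$ otherwise. On the line $\{nh:n\in\mathbb Z\}$,
$$X=(N+Y)/W,\tag{4}$$
where $(N,W)$ is a log-concave pair independent of $Y$. For spatial lags, (4) holds on all of $\mathbb R^d\times\{0\}$.

### 3.2 Asymptotic tail dependence

**Theorem 2.** *Let $X$ be a stationary convex field with sills that is AD at a lag $h\neq0$.*

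- *(a) $X$ is AD at $nh$ for all sufficiently large $n$.*
- *(b) If $X$ is isotropic, $d\ge2$ and $h$ is spatial, then $X$ is AD at all sufficiently long spatial lags.*

*If $X$ is log-concave, (a) holds for every $n$ and (b) for every spatial lag.*

The proof is in Appendix B. It shows that either the core is itself AD, or the shared factors keep $\underline\chi$ away from zero at long range. The next theorem excludes the first possibility.

For a spatial field $Y$, write $Y_I=\{Y(x):x\in I\}$, and define
$$v(\delta)=\inf_I\{\det\operatorname{Cov}(Y_I)\}^{1/(2|I|)},$$
where $I$ ranges over nonempty finite subsets of $\delta\mathbb Z^d$. This measures the linear prediction error per site on a grid of spacing $\delta$.

**Theorem 3.** *Let $Y$ be a centered, stationary, isotropic, log-concave field on $\mathbb R^d$ whose covariance $C_Y$ tends to zero at infinity. Then $Y$ is AI at every nonzero lag under any one of the following conditions:*

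- *(a) $\lambda\{Y(0)\}>0$;*
- *(b) $d\ge3$ and $v(\delta)>0$ for all $\delta>0$;*
- *(c) $d=2$, $v(\delta)>0$ for all $\delta>0$, and $P\{Y(0)>y\}\le\exp(-y^\beta)$ for some $\beta>1$ and all large $y$;*
- *(d) $d=2$, $C_Y(h)=O(|h|^{-\gamma})$ for some $\gamma>2$, and $v(\delta)/\delta\to\infty$ as $\delta\to0$.*

*Under (a), the conclusion also holds for stationary sequences.*

The proof is in Appendix C. Conditions (b) and (d) involve only the covariance. The core of a convex spatial field has covariance proportional to $C(h)-C(\infty)$, so these two conditions can be checked from the variogram of $X$.

**Corollary 1.** *Let $X$ be a stationary, isotropic, convex spatial field with sills, whose core satisfies one of the conditions of Theorem 3. Then either $X$ is AI at every nonzero lag, or*
$$\liminf_{|h|\to\infty}\overline\chi(h)>0.$$

**Corollary 2.** *Let $X$ be a stationary log-concave field with sills and positive tail scale. Take $W=1$ in (3), and let $\lambda_j$ be the tail scale of $R_j$. Then $X$ is AD:*

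- *(a) at a nonzero spatial lag if and only if $\max(\lambda_1,\lambda_2)>\max(\lambda_3,\lambda_4)$;*
- *(b) at a nonzero temporal lag if and only if $\max(\lambda_1,\lambda_3)>\max(\lambda_2,\lambda_4)$;*
- *(c) at a lag with $h_S\ne0$ and $h_T\ne0$ if and only if $\lambda_1>\max(\lambda_2,\lambda_3,\lambda_4)$.*

*At every other nonzero lag $X$ is AI. In the AD cases, with $\lambda=\max_j\lambda_j$ and $Y$ the core,*
$$\lim_{p\to0}\chi_p(h)=\frac{E\exp[\min\{Y(0),Y(h)\}/\lambda]}{E\exp\{Y(0)/\lambda\}}.$$

The corollaries are proved in Appendix D. In model (1) the tail scales are the weights, so Corollary 2 contains Theorem 1 of Li et al. (2026). It also shows that their four regimes are the only ones available in this class.

## 4 Examples

Gaussian fields are log-concave. So are model (1), the exponential factor model of Krupskii et al. (2018), linear filters of independent log-concave noise, and weak limits of Gibbs measures with convex energy. Student-$t$ fields with more than two degrees of freedom are convex and have finite variance.

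Suppose that $Y$ has spectral density $f$, so that $C_Y(h)=\int e^{i\omega\cdot h}f(\omega)\,d\omega$. By Parseval's identity, every eigenvalue of $\operatorname{Cov}(Y_I)$, for $I\subset\delta\mathbb Z^d$, is at least
$$(2\pi/\delta)^d\inf_{\|\omega\|_\infty\le\pi/\delta}f(\omega).$$
Hence $v(\delta)>0$ whenever $f$ is positive and continuous. A Matérn covariance with smoothness $\nu$ has $v(\delta)\ge c\,\delta^\nu$ for small $\delta$. It therefore satisfies condition (d) when $\nu<1$, with or without a nugget. The exponential covariance is the case $\nu=1/2$.

In dimension one, a positive spectral density and a summable covariance are not enough.

**Proposition 1.** *Let $E_j$ be independent standard exponential variables, and let*
$$Y(t)=-\sum_{j\in\mathbb Z}(1+|j|)^{-3}E_{t+j}.$$
*This sequence is stationary, log-concave and mixing. Its covariance is summable and its spectral density is bounded away from zero. It is AD at every lag.*

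The proof is in Appendix D.

## 5 Discussion

The shared factors in (1) are a general feature of convex models. Replacing its components by other log-concave processes, or coupling them through any stationary convex energy, cannot produce AD at short range together with AI at long range. A stationary model with that behavior cannot be made log-concave by any increasing marginal transformation.

The proof of Theorem 3(b) uses isotropy only to obtain dependence along $d$ independent directions. For any stationary log-concave field on $\mathbb Z^3$ with covariance tending to zero and $v(1)>0$, it shows that $\min_i\chi_p(e_i)\to0$, where the $e_i$ are the coordinate vectors. With time as the third coordinate, such a field cannot be AD both throughout space and in time.

Two limitations remain. In the plane, Theorem 3 leaves open the fields that are too smooth or too strongly correlated for (d) and whose tails fall between (a) and (c). Also, we do not claim that the Brown–Resnick version of the model of Li et al. (2026) is convex, and our results make no assertion about it.

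## Appendix A – Proof of Theorem 1

A field of the form (3) is convex by (F1) and (F2). For the converse we need a lemma, whose proof averages along a subsequence as in Blum and Hanson (1960).

**Lemma 1.** *Let $Z_1,Z_2,\ldots$ be jointly log-concave vectors in $\mathbb R^m$ whose coordinates tend to zero weakly in $L^2$. Then $\operatorname{Cov}\{\xi,\phi(Z_n)\}\to0$ for every $\xi\in L^2$ and every bounded Lipschitz function $\phi$.*

*Proof.* Otherwise, after passing to a subsequence and possibly changing the sign of $\xi$, all these covariances exceed some $\epsilon>0$. The $Z_n$ are bounded in $L^2$. By weak convergence, a further subsequence satisfies $\|\operatorname{Cov}(Z_i,Z_j)\|_{\rm op}\le2^{-j}$ for $i<j$. The covariance matrix of $(Z_1,\ldots,Z_n)$ then has operator norm bounded in $n$.

The average $\Phi_n=n^{-1}\sum_{i\le n}\phi(Z_i)$ has Lipschitz constant $O(n^{-1/2})$. So $\operatorname{Var}\Phi_n=O(n^{-1}\log n)$ by (F4). This contradicts $\operatorname{Cov}(\xi,\Phi_n)\ge\epsilon$. ∎

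### Step 1: Uncorrelated terms

The shifts $U_h$ act unitarily on the closed span in $L^2$ of the variables $\tilde X(s,t)=X(s,t)-EX(0)$. Since $X$ has sills, $U_{(h_S,0)}$ converges in the weak operator topology as $|h_S|\to\infty$. The limit $P_S$ is a contraction that fixes the spatially invariant vectors and has its range among them. It is therefore the orthogonal projection onto those vectors.

Define $P_T$ in the same way. These projections commute with the shifts, and hence with each other. In the limit (ST), the same argument shows that $U_h$ converges to the projection $P_SP_T$ onto the fully invariant vectors. Put
$$B_1=EX(0)+P_SP_T\tilde X(s,t),\qquad B_2(t)=P_S(1-P_T)\tilde X(s,t),$$
$$B_3(s)=(1-P_S)P_T\tilde X(s,t),\qquad B_4(s,t)=(1-P_S)(1-P_T)\tilde X(s,t).$$
These terms sum to $X$, and they have the following property.

> (D) The shifts of each of $B_2,B_3,B_4$ tend to zero weakly in $L^2$ in every long-range limit in which one of its arguments diverges.

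For centered stationary fields, (D) is equivalent to decay of the covariances in those limits.

Each $B_j$ is an $L^2$-limit of shift-invariant affine filters of $X$. So $B=(B_1,\ldots,B_4)$ is jointly stationary and convex, and it is log-concave if $X$ is. If $X$ is isotropic, rotations commute with $P_S$ and $P_T$, so $B$ is isotropic.

### Step 2: The log-concave case

Suppose that $B$ is jointly stationary and log-concave, and satisfies (D). Shift a finite block of $(B_3,B_4)$ to infinity in space. Its joint law with $(B_1,B_2)$ does not change, so Lemma 1 shows that $(B_3,B_4)$ is independent of $(B_1,B_2)$.

Shifting in time shows likewise that $(B_2,B_4)$ is independent of $(B_1,B_3)$. Together these statements give mutual independence. Lemma 1 also gives mixing. This proves the theorem for log-concave $X$, with $W=1$.

### Step 3: Construction of $W$

Now let $X$ be convex. We construct $W>0$ such that $(WB,W)$ is log-concave.

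Let $B_I$ be a finite subfamily of $B$. Let $\xi\in\mathbb R^n$ be its coordinates on the affine hull of its support, with density $\psi^{-(n+1)}$. Given $\xi$, let $W$ have the gamma law with shape $n+1$ and rate $\psi(\xi)$. Then $(W\xi,W)$ has density
$$\exp\{-w\psi(z/w)\}/n!,\qquad w>0.$$
This is log-concave, by the standard fact that the perspective of a convex function is convex. Hence its linear image $(WB_I,W)$ is log-concave. Rescale so that $EW=1$. If $n=0$, take $W=1$.

Consider all systems of finite-dimensional laws for $(B,W)$ that have the given law of $B$ and satisfy $W\ge0$ and $EW\le1$. They form a compact set, by the theorems of Prokhorov and Tychonoff. For each $I$, consider the subset on which $(WB_I,W)$ is log-concave and $EW=1$. It is nonempty by the construction above, and closed by (F1) and (F3).

These subsets shrink as $I$ grows, so they have a common point. Kolmogorov's extension theorem gives the required $W$. It is almost surely positive, being nonnegative and log-concave with mean one.

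### Step 4: Separation of the scale

Write $B'=(B_2,B_3,B_4)$. Take lags $h_n$ tending to infinity as in (ST), and let $Z_n=WB'(\cdot+h_n)$. Each coordinate of $Z_n$ is log-concave and tight in $n$, so its moments are bounded by (F3). It tends to zero weakly in $L^2$. Indeed, it suffices to test against bounded variables $\zeta$, and then $\zeta W\in L^2$ and (D) applies.

Along a subnet, the finite-dimensional laws of $Z_n$ converge to those of a centered log-concave family $R'=\{R_2(t),R_3(s),R_4(s,t)\}$. By Lemma 1, $(B_1,W,Z_n)$ converges to $(B_1,W,R')$ with $R'$ independent of $(B_1,W)$. Every $(B_1,Z_n/W)$ has the law of $(B_1,B')$, so
$$(B_1,B')\overset d=(B_1,R'/W).$$
This gives (3) and (a), with $R_1=WB_1$.

To see that $R'$ is stationary, note that $W$ can be cancelled. If real variables $L$ and $L'$ are independent of $W$ and $L/W\overset d=L'/W$, then $L\overset d=L'$. Indeed, $EW^z$ is analytic for $|\operatorname{Re}z|<1$, so its zeros on the imaginary axis are isolated. The Mellin transforms of $L$ and $L'$ therefore agree on each half-line.

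Apply this to a finite linear combination of values of $R'$ and its shift. By the Cramér–Wold theorem, $R'$ is jointly stationary. It inherits isotropy in the same way.

Unless $R'\equiv0$, the finite variance of $B'$ gives $EW^{-2}<\infty$. The covariances of $R'$ are then those of $B'$ divided by $EW^{-2}$, so $R'$ satisfies (D). Step 2, applied to $(0,R_2,R_3,R_4)$, gives (c) and (d). ∎

## Appendix B – Proof of Theorem 2

**Lemma 2.** *Let $(Y_0,\ldots,Y_n)$ be log-concave with a common nondegenerate margin, and let $u=q(p)$. Suppose that $P(Y_{i-1}>u,Y_i>u)\ge cp$ for $i=1,\ldots,n$, where $0<c\le1$. Then, with $\kappa=4K_0/c^2$,*
$$E(|Y_n-u|\mid Y_0>u)\le\kappa^n\mu_p.$$
*Consequently, the lags at which a stationary log-concave field is AD form a group.*

*Proof.* Let $m_i=E(|Y_n-u|\mid Y_i>u)$, so that $m_n=\mu_p$. Markov's inequality gives
$$P(|Y_n-u|>2m_i/c,\ Y_i>u)\le cp/2.$$
The law of $Y_n-u$ given $Y_{i-1}>u$ is log-concave, so (F3) gives
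$$\frac c2\le P(|Y_n-u|\le2m_i/c\mid Y_{i-1}>u)\le\frac{2K_0m_i}{c\,m_{i-1}}.$$
Thus $m_{i-1}\le\kappa m_i$, which proves the inequality.

By Markov's inequality again, $Y_0$ and $Y_n$ both exceed $u-2\kappa^n\mu_p$ with probability at least $p/2$. Let $K=\exp(2\kappa^n)$. If $Kp<1$, then (2) shows that this level is at least $q(Kp)$. Hence the pair $(Y_0,Y_n)$ has $\chi_{Kp}\ge1/(2K)$. So sums of AD lags are AD lags. Finally, $\chi_p(-h)=\chi_p(h)$. ∎

When $d\ge2$, every vector of length at most $jr$, with $j\ge2$, is a sum of $j$ vectors of length $r$. Lemma 2 therefore proves the theorem for log-concave $X$. The convex case needs one more lemma.

**Lemma 3.** *Let $g\le f$ be log-concave functions on $\mathbb R$ with $\int f=1$ and $\int g\ge c>0$. At the median $y$ of $g$, we have $g(y)\ge c^2f(y)/16$.*

*Proof.* By (F3), $f\ge(c/4)\sup f$ between the $c/4$ and $1-c/4$ quantiles of $f$. That interval therefore has length at most $4/(c\sup f)$, and $g$ has mass at least $c/2$ on it. So $\sup g\ge(c^2/8)\sup f$. By (F3) again, $g(y)\ge(\sup g)/2$. ∎

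Write $X$ as in (4). If $Y\equiv0$ the result is trivial. If $(N,W)$ is constant, it follows from the log-concave case. We exclude both possibilities, and put
$$T_u=uW-N,\qquad\bar F(y)=P\{Y(0)>y\},\qquad J_h(y)=P\{Y(0)>y,\,Y(h)>y\}.$$
With $u=q(p)$ the quantile of $X$, independence gives
$$p=E\bar F(T_u),\qquad p\,\chi_p(h)=EJ_h(T_u).\tag{5}$$
Below, $h'$ denotes a multiple of $h$ in part (a) and an arbitrary spatial lag in part (b). Equation (5) also holds for $h'$. Since $J_{h'}$ is nonincreasing, for every $y_0$,
$$\chi_p(h')\ge J_{h'}(y_0)\,P(T_u\le y_0)/p.\tag{6}$$

The log-concave variable $T_u$ is degenerate for at most one $u$. So we can choose $c>0$ and $p_0$ such that, for all $p\le p_0$, we have $\chi_p(h)\ge c$ and $T_u$ has a log-concave density $\varphi_u$.

Apply Lemma 3 to $f=\varphi_u\bar F/p$ and $g=\varphi_uJ_h/p$. The median $y_p$ of $g$ lies below the upper endpoint $y^*$ of $Y(0)$, and satisfies
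$$J_h(y_p)\ge(c^2/16)\bar F(y_p).\tag{7}$$
This median is continuous in $p$. Indeed, it is unique, and $E\{J_h(T_u);T_u\le y\}$ is continuous in $u$ for each $y\le\infty$, by dominated convergence. Let $y_0=\sup_{p\le p_0}y_p$.

### Case 1: $y_0=y^*$

By the intermediate value theorem, the inequality in (7) holds at every level in $[y_{p_0},y^*)$. So $Y$ is AD at $h$, and hence at $h'$ by Lemma 2. Thus $J_{h'}\ge c'\bar F$ near $y^*$ for some $c'>0$. By monotonicity of $J_{h'}$, this holds on all of $\mathbb R$ after decreasing $c'$. Then (5) gives $\chi_p(h')\ge c'$ for every $p$.

### Case 2: $y_0<y^*$

At least half the mass of $g$ lies below $y_0$, so $P(T_u\le y_0)\ge cp/2$. By (6),
$$\underline\chi(h')\ge(c/2)J_{h'}(y_0).$$
The core is mixing, so $J_{h'}(y_0)\to\bar F(y_0)^2>0$ as $|h'|\to\infty$. ∎

## Appendix C – Proof of Theorem 3

Suppose that $\chi_p(h)\ge c>0$ along a sequence $p\to0$, for a lag of length $r>0$. By isotropy the same bound holds for every lag of length $r$. Along this sequence, write
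$$u=q(p),\qquad\mu=\mu_p,\qquad\ell=\log(1/p),\qquad A_x=\{Y(x)>u\}.$$
We bound the mean excess $\mu$ from above by spatial averaging and from below by entropy. The two bounds will be incompatible.

### Step 1: Upper bound

Let $S_n$ be the average of $Y$ over $r\{0,\ldots,n-1\}^d$, and let $\sigma_n$ be its standard deviation. Then $\sigma_n\to0$. Each of these sites is reached from the origin in at most $dn$ steps of length $r$. Lemma 2 and (F3) give
$$u-\kappa^{dn}\mu\le E(S_n\mid A_0)\le\sigma_n\int_0^\infty\min(1,e^{1-x}/p)\,dx=\sigma_n(\ell+2).$$

For small $p$ we have $u>0$. Let $\ell_0=-\log P\{Y(0)>0\}$. Taking $x=u/\mu$ in (2) gives
$$u\ge\mu(\ell-\ell_0).\tag{8}$$
Choose $n=\lfloor\log\ell/(2d\log\kappa)\rfloor$, so that $\kappa^{dn}\le\sqrt\ell$. Then $\mu(\ell-\ell_0-\sqrt\ell)\le\sigma_n(\ell+2)$, and so, for small $p$,
$$\mu\le2\sigma_n\to0.\tag{9}$$
Since $\mu\ge\lambda\{Y(0)\}$, this proves the theorem under (a). With $d=1$, the argument applies unchanged to sequences.

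### Step 2: Entropy changes little under a shift

Take an integer $m\ge1$ with $v(r/m)>0$. Let $I$ be a translate of a finite subset of the grid $(r/m)\mathbb Z^d$, so that $Y_I$ has a density. Write $f_A$ for its density given an event $A$, and let
$$H_A(I)=-E\{\log f_A(Y_I)\mid A\}$$
be the corresponding entropy. Put $H(I)=H_{A_0}(I)$. By stationarity, $H_{A_x}(I)=H(I-x)$.

Let $|e|=r$, let $A=A_0\cap A_e$, and let $A'$ be either $A_0$ or $A_e$. Then $P(A\mid A')\ge c$, so $f_A\le f_{A'}/c$. The Kullback–Leibler divergence of $f_A$ from $f_{A'}$ therefore satisfies
$$0\le-E\{\log f_{A'}(Y_I)\mid A\}-H_A(I)\le\log(1/c).$$
The density $f_{A'}$ is log-concave. By (F5) and the Cauchy–Schwarz inequality,
$$\big|-E\{\log f_{A'}(Y_I)\mid A\}-H_{A'}(I)\big|\le\sqrt{|I|/c}.$$
Combine these bounds for the two choices of $A'$, and use $\log(1/c)\le c^{-1/2}$. With $a=4/\sqrt c$, we obtain
$$|H(I-e)-H(I)|\le a\sqrt{|I|}\qquad\text{whenever }|e|=r.\tag{10}$$

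### Step 3: Lower bound

Let $Q_i$ be the set of grid points in $[0,2^ir)^d$, so that $|Q_i|=(m2^i)^d$. Let $\bar H_i=H(Q_i)/|Q_i|$ be the entropy per site.

The exponential law maximizes entropy on a half-line for a given mean, so $H(\{0\})\le1+\log\mu$. Since $d\ge2$, each point of $Q_0$ is a sum of $d$ vectors of length $r$. By (10) and subadditivity of entropy,
$$\bar H_0\le1+\log\mu+ad.$$

The set $Q_{i+1}$ is a disjoint union of $2^d$ translates of $Q_i$. Each is reached from $Q_i$ in at most $d2^i$ steps of length $r$. By (10) and subadditivity again,
$$\bar H_{i+1}\le\bar H_i+\frac{ad\,2^i}{\sqrt{|Q_i|}}=\bar H_i+ad\,m^{-d/2}\,2^{i(1-d/2)}.$$

Let $k=\lceil\log_2\ell\rceil$, so that $|Q_k|\ge\ell$. By (F6), the density of $Y_{Q_k}$ given $A_0$ is at most $\{K_0/v(r/m)\}^{|Q_k|}/p$. Hence
$$\bar H_k\ge\log v(r/m)-\log K_0-1.$$

Put $b=2+ad+\log K_0$, which depends on neither $m$ nor $p$. The last three displays give
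$$\log\mu\ge\log v(r/m)-b-b\,m^{-d/2}\sum_{i=0}^{k-1}2^{i(1-d/2)}.\tag{11}$$

### Case (b)

Take $m=1$. Since $d\ge3$, the sum in (11) is bounded. So $\mu$ is bounded away from zero, which contradicts (9).

### Case (c)

The tail bound gives $u\le\ell^{1/\beta}$ for small $p$. By (8),
$$\log\mu\le-(1-1/\beta)\log\ell+O(1).$$
For $d=2$ the sum in (11) equals $k$. So, for each fixed $m$,
$$\log\mu\ge-\frac{b}{m\log2}\log\ell-O(1).$$
These bounds are incompatible once $b/(m\log2)<1-1/\beta$.

### Case (d)

Take $m=k$, which is allowed for small $p$. Then (11) gives $\mu\ge e^{-2b}v(r/k)$. The covariance is absolutely summable on $r\mathbb Z^2$, so $\sigma_n=O(1/n)$. The integers $n$ and $k$ are both of order $\log\ell$, so (9) gives $\mu=O(1/k)$. Thus $k\,v(r/k)$ is bounded along a sequence $k\to\infty$, contrary to the hypothesis. ∎

## Appendix D – Proofs of the corollaries and Proposition 1

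We keep the notation of Appendix B. Suppose that the core is AI at $h$, and let $\epsilon>0$. Choose $y_0<y^*$ such that $J_h\le\epsilon\bar F$ on $(y_0,\infty)$. Then (5) gives
$$\chi_p(h)\le\epsilon+P(T_u\le y_0)/p.\tag{12}$$

### Corollary 1

By Theorem 3, the core is AI at every $h\ne0$. Combining (6) and (12) gives
$$\overline\chi(h)\le\epsilon+\overline\chi(h')/J_{h'}(y_0)$$
for all long spatial lags $h'$. Moreover $J_{h'}(y_0)\to\bar F(y_0)^2>0$. If $\overline\chi(h')\to0$ along some sequence tending to infinity, then $\overline\chi(h)\le\epsilon$. Since $\epsilon$ is arbitrary, $X$ is AI at $h$. ∎

### Corollary 2

Here $X=N+Y$. Moment generating functions of independent terms multiply, so the tail scale of a sum is the largest tail scale of its terms. Each of the conditions (a)–(c) therefore says that $\lambda(N)>\lambda\{Y(0)\}$.

**Case 1: $\lambda=\lambda(N)>\lambda\{Y(0)\}$.** We use the argument of Breiman (1965). The hazard rate of $N$ increases to $1/\lambda$. Hence $P(N>u-y)/P(N>u)$ tends to $e^{y/\lambda}$ and is at most $\max(1,e^{y/\lambda})$. Apply dominated convergence with $y=Y(0)$ and with $y=\min\{Y(0),Y(h)\}$. The ratio of the two limits is the stated positive value.

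**Case 2: $\lambda=\lambda\{Y(0)\}\ge\lambda(N)$.** Theorem 3(a), applied to the sequence $Y(nh)$, shows that the core is AI at $h$. By (12), it suffices to prove that $P(N\ge u-y_0)=o(p)$. This is clear if $N$ is bounded above.

Otherwise the limiting hazard rate of $N$ is at least $1/\lambda$, and Fatou's lemma gives
$$\liminf_{u\to\infty}\frac{P\{N+Y(0)>u\}}{P(N\ge u-y_0)}\ge E\big[e^{\{Y(0)-y_0\}/\lambda};\,Y(0)>y_0\big].$$
The right side is infinite, because $\bar F(y)\ge\bar F(0)e^{-y/\lambda}$ for $y\ge0$. ∎

### Proposition 1

Put $a_j=(1+|j|)^{-3}$. The sequence is a summable linear filter of independent, identically distributed log-concave variables. It is therefore stationary, log-concave and mixing, with summable covariance. Its transfer function has modulus at least $1-2\sum_{j\ge2}j^{-3}>1/2$. Its upper endpoint is $0$.

For $\theta>0$ let $b_j=1+\theta a_j$, so that $|\log(b_j/b_{j-1})|\le|\log(a_j/a_{j-1})|$. Using $\cosh x\le e^{x^2/2}$,
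$$\frac{Ee^{\theta\{Y(0)+Y(1)\}/2}}{Ee^{\theta Y(0)}}=\prod_j\frac{2\sqrt{b_jb_{j-1}}}{b_j+b_{j-1}}\ge\exp\Big\{-\frac18\sum_j\log^2\frac{a_j}{a_{j-1}}\Big\}=:\rho>0.$$
Let $Y_-$ and $Y_+$ be the minimum and maximum of $Y(0)$ and $Y(1)$. The Cauchy–Schwarz inequality gives
$$\rho^2\{Ee^{\theta Y(0)}\}^2\le Ee^{\theta Y_-}\,Ee^{\theta Y_+}\le2\,Ee^{\theta Y_-}\,Ee^{\theta Y(0)}.$$
With $c=\rho^2/2$, this says that
$$\int e^{\theta y}J_1(y)\,dy\ge c\int e^{\theta y}\bar F(y)\,dy\qquad\text{for every }\theta>0.$$

Apply Lemma 3 with $f$ the normalized version of $e^{\theta y}\bar F(y)$, and $g$ the same multiple of $e^{\theta y}J_1(y)$. It gives $J_1\ge(c^2/16)\bar F$ at the median $y_\theta<0$ of $g$.

This median is continuous in $\theta$. It tends to $0$ as $\theta\to\infty$, because $f$ concentrates at $0$ while keeping mass at least $c/2$ below $y_\theta$. So the inequality holds at all levels just below $0$, and $Y$ is AD at lag one. Lemma 2 extends this to every lag. ∎
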